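# The Price of Hidability over Noisy Multipath Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice may be sending Bob a covert message over parallel links, an unknown subset of which is tapped by Willie. Kadhe, Jaggi, Bakshi and Sprintson ask that such communication be *deniable* (Willie cannot tell whether it takes place) and *hidable* (no observation changes the probability of any message by more than a factor $1\pm\epsilon$). In their noiseless network, hidability costs no more rate than strong secrecy. We show that this fails under noise, and we compute the resulting capacities. For i.i.d. innocent traffic, noiseless links to Bob and arbitrary discrete memoryless taps, we give a single-letter formula. For binary symmetric links and taps, with uniform or repetition traffic, we find the capacity when Bob's noise is below an explicit bound. This includes a closed form for the binary symmetric wiretap channel in that range. For repetition traffic with at least two links tapped, we also determine exactly when the capacity is zero.

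## I. Introduction

A poor wiretap is occasionally a good one. An eavesdropper who usually hears static will, on a rare day, hear a great deal. Most definitions of secrecy average over his luck and disregard that day. Someone whose safety depends on a message may want a guarantee that holds whatever he happens to hear.

Kadhe, Jaggi, Bakshi and Sprintson [1] call this guarantee *hidability*. They study an Alice who writes to Bob over several links and must look innocent on any subset that Willie might tap. They describe hidability as a slight strengthening of strong secrecy. Their capacity theorem supports this view: its code is hidable, while its converse uses only strong secrecy. Their links are noiseless, and a footnote suggests that i.i.d. noise would not fundamentally weaken the results.

We ask how far their theorem extends to noisy networks. Hidability turns out to have its own capacity, which can be much smaller than the secrecy capacity.

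**Our contributions** are the following. Throughout, the innocent traffic is i.i.d. and there is no shared key.

First, suppose that Bob's links are noiseless and the taps are arbitrary discrete memoryless channels. Theorem 1 gives the capacity for every innocent distribution and every class of tapped sets. Willie's mutual information is replaced by an information measure of order infinity.

Second, suppose that Bob and Willie both observe binary symmetric channels, with crossover probabilities $q$ and $p$. Theorems 2 and 3 give the capacity for repetition traffic and for uniform traffic when $q$ is small enough. For one link with uniform traffic and $2\sqrt{q(1-q)}\le p/(1-p)$, the capacity is

$$
\log(1+2^{-\sigma})+q\sigma-h(q),\qquad \sigma=\frac{1}{1-2q}\log\frac{1-p}{p}. \tag{1}
$$

At $p=0.25$ and $q=0.02$ this is $0.290$ bits, whereas strong secrecy permits $0.670$ bits.

Third, Theorem 2 gives the exact boundary of zero capacity for repetition traffic. Suppose that Willie sees what Bob sees on $w$ of the $C$ links, where $2\le w<C$. Strong secrecy always permits a positive rate. On sufficiently noisy links, hidability permits a positive rate if $w<\sqrt C$ and none if $w>\sqrt C$.

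## II. Related Work

*Deniable multipath communication:* The model and the three requirements are those of [1]. Song *et al.* [2] study deniability in this network against a jammer.

*Information-theoretic secrecy:* The classical wiretap capacities [3], [4] constrain Willie's average information. Hou and Kramer [5] add deniability. Their rates are our benchmark.

*Pointwise privacy:* The ratio bound defining hidability also appears as information privacy [6]. Its upper half bounds the pointwise maximal leakage of [7].

*Rényi resolvability:* The closest work is that of Yu and Tan [8], continued by Pathegama and Barg [9] and by Yu [10]. These papers find the randomness needed to approximate a prescribed output distribution in Rényi divergence, including order infinity. Yu and Tan apply this to wiretap coding. Our work relates to theirs as follows.

- Our concentration argument is of the kind used for order-infinity resolvability.
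- Their converses concern a prescribed product distribution for Willie's output. Hidability compares the messages only with one another, and deniability constrains the output only in total variation. Our converses must therefore allow arbitrary behavior on rare outputs.
- This freedom increases the rate. Subtracting the order-infinity resolvability rate from Bob's capacity gives $-\log(1-p)-h(q)$, which is strictly smaller than (1). In the example above it is $0.274$.

*Borrowed tools:* The measure (3) is the order-infinity Augustin–Csiszár information [11], with its minimization restricted to output distributions that Alice can induce. Lemma 2 is an instance of the duality for convex corners in [12]. Lemma 4 is due to Kolchinsky and Tracey [13]. We also use van Dijk's concavity criterion for less noisy channels [14], sparse signaling [15] and coset coding [16]. Mixing in a rare, message-independent output to obtain pointwise bounds is a familiar device in differential privacy.

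## III. Problem Formulation

### A. Notational Conventions

Alphabets are finite, logarithms are binary, and bold letters denote sequences. We write $h$ for binary entropy, $d$ for Hamming distance and $\mathbb V$ for total variation distance. A channel $K$ has rows $K_x=K(\cdot|x)$ and memoryless extension $K^n$. An input distribution $P$ gives the output distribution $PK$ and mutual information $I(P,K)$. The binary symmetric channel with crossover probability $p$ is $\mathrm{BSC}(p)$. The divergence

$$
D_\infty(P\|Q)=\log\max_{z:P(z)>0}\frac{P(z)}{Q(z)}
$$

is at least the relative entropy $D(P\|Q)$. It cannot increase when both arguments pass through the same channel.

### B. Problem Statement

There are $C$ binary links, so one network use carries a symbol of $\mathcal X=\{0,1\}^C$. Bob observes $\mathbf Y$ through a memoryless channel $V$. Willie picks a set $\mathcal W$ from a known class $\mathfrak W$ and observes $\mathbf Z_{\mathcal W}$ through a memoryless channel $K_{\mathcal W}$. In [1], $V$ is the identity and $K_{\mathcal W}$ outputs the bits on $\mathcal W$.

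An innocent Alice sends $n$ i.i.d. symbols with distribution $p^i$. An active Alice applies a stochastic encoder to a uniform message $M\in\mathcal M$ and sends the result $\mathbf X$. Willie's observation then has distribution $\hat p_{\mathcal W}(\cdot)$, and $\hat p_{\mathcal W}(\cdot|m)$ given $M=m$. Bob either outputs a message or declares Alice innocent. The code is public.

**Definition 1 (Reliability).** Bob's error probabilities in the innocent and active cases sum to at most $\epsilon_r$.

**Definition 2 (Deniability).** For every $\mathcal W\in\mathfrak W$, $\mathbb V\big(\hat p_{\mathcal W},(p^iK_{\mathcal W})^n\big)\le\epsilon_d$.

**Definition 3 (Hidability).** For every $\mathcal W\in\mathfrak W$, every $m$ and every $\mathbf z$,

$$
(1-\epsilon_h)\,\hat p_{\mathcal W}(\mathbf z)\le \hat p_{\mathcal W}(\mathbf z|m)\le(1+\epsilon_h)\,\hat p_{\mathcal W}(\mathbf z).
$$

By Bayes' rule, Definition 3 is the posterior-to-prior condition of [1]. A rate $R$ is achievable if some codes have $\frac1n\log|\mathcal M|\to R$ and $\epsilon_r,\epsilon_d,\epsilon_h\to0$. The capacity $C_{h,d}$ is the supremum of achievable rates, or zero if there are none. Replacing hidability by strong secrecy, $\max_{\mathcal W}I(M;\mathbf Z_{\mathcal W})\to0$, defines $C_{s,d}\ge C_{h,d}$.

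The set of *admissible* input distributions is

$$
\mathcal P=\{P:\ PK_{\mathcal W}=p^iK_{\mathcal W}\text{ for all }\mathcal W\in\mathfrak W\}.
$$

The random code of [5], with a union bound over $\mathfrak W$ and the typicality decoder of Section IV-C, gives

$$
C_{s,d}\ge\max_{P\in\mathcal P}\min_{\mathcal W}\,[I(P,V)-I(P,K_{\mathcal W})]. \tag{2}
$$

We use (2) only for comparison.

*Toy example:* Take one noiseless link with uniform traffic, and a tap that erases each bit with probability $0.99$. Then $C_{s,d}\ge0.99$. But $C_{h,d}=0$, because hidability must also hold when nothing is erased. The harder cases are those in which no observation is conclusive.

## IV. Encoders for Noisy Taps

### A. Main Result for Noisy Taps

For an input distribution $P$ and a channel $K$, define

$$
J(P,K)=\min_{\mu}\sum_xP(x)\,D_\infty(K_x\|\mu K), \tag{3}
$$

where $\mu$ ranges over all input distributions. Taking $\mu=P$ shows that $J(P,K)\le H(P)$.

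**Theorem 1.** *If Bob's links are noiseless, then*

$$
C_{h,d}=\max_{P\in\mathcal P}\ \min_{\mathcal W\in\mathfrak W}\ [H(P)-J(P,K_{\mathcal W})]. \tag{4}
$$

*At any larger rate, $\liminf(\epsilon_r+|\mathfrak W|\epsilon_d)\ge1$, even if hidability is relaxed to $\hat p_{\mathcal W}(\mathbf z|m)\le2^{o(n)}\hat p_{\mathcal W}(\mathbf z)$ for all $\mathcal W,m,\mathbf z$.*

*Remark 1.* The sum in (3) is at least

$$
\sum_xP(x)D(K_x\|\mu K)=I(P,K)+D(PK\|\mu K).
$$

Hence $J(P,K)\ge I(P,K)$. Equality holds exactly when, for each $x$ with $P(x)>0$, the ratio $K(z|x)/(PK)(z)$ is constant on the support of $K_x$. Noiseless taps have this property, so (4) recovers [1, Theorem 2].

*Remark 2.* Let the traffic be uniform, and let Willie tap any $w$ links, each through $\mathrm{BSC}(p)$ with $p<1/2$. Admissible distributions have uniform marginals on tapped sets. By convexity and symmetry, uniform $\mu$ is optimal in (3). Thus

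$$
C_{h,d}=C-w+w\log\frac1{1-p},\qquad C_{s,d}\ge C-w+w\,h(p).
$$

For $w=C$, the ratio of the two capacities tends to zero as $p\to0$.

### B. Converse

We use two lemmas, proved in the Appendix. The first holds for every $V$.

**Lemma 1.** *Fix $\gamma>0$. For an active Alice, the type of $\mathbf X$ is within total variation distance $\gamma$ of $\mathcal P$ with probability at least $1-|\mathfrak W|\epsilon_d-o(1)$.*

**Lemma 2.** *For every $P$ and $K$ there are weights $g(x,z)\ge0$ such that the functions $k_x(x')=\sum_zg(x,z)K(z|x')$ satisfy*

$$
\sum_xk_x(x')\le1\ \text{ for all }x',\qquad \sum_xP(x)\log k_x(x)\ge J(P,K)-H(P).
$$

Let $f(P)=\min_{\mathcal W}[H(P)-J(P,K_{\mathcal W})]$. Suppose that $\hat p_{\mathcal W}(\mathbf z|m)\le\kappa\,\hat p_{\mathcal W}(\mathbf z)$ always holds, with $\kappa=2^{o(n)}$.

Fix a type $P$, take $\mathcal W$ attaining $f(P)$, and apply Lemma 2 to $K_{\mathcal W}$. Put $k_{\mathbf x}(\mathbf x')=\prod_tk_{x_t}(x'_t)$. This function of $\mathbf x'$ is a nonnegative combination of the functions $K^n_{\mathcal W}(\mathbf z|\mathbf x')$. Therefore

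$$
\mathbb E[k_{\mathbf x}(\mathbf X)\mid M=m]\le\kappa\,\mathbb E[k_{\mathbf x}(\mathbf X)]. \tag{5}
$$

Let $\mathcal D_m$ be the set of words of type $P$ that Bob decodes to $m$. Then

$$
\begin{aligned}
2^{-nf(P)}\sum_m\Pr(\mathbf X\in\mathcal D_m|m)
&\overset{(a)}\le\sum_m\sum_{\mathbf x\in\mathcal D_m}\Pr(\mathbf X=\mathbf x|m)\,k_{\mathbf x}(\mathbf x)\\
&\overset{(b)}\le\kappa\sum_m\sum_{\mathbf x\in\mathcal D_m}\mathbb E[k_{\mathbf x}(\mathbf X)]
\ \overset{(c)}\le\ \kappa .
\end{aligned}
$$

Here (a) is the second property in Lemma 2, (b) follows from (5) by keeping one term on its left side, and (c) uses the first property and the disjointness of the $\mathcal D_m$. So the probability that $\mathbf X$ has type $P$ and is decoded correctly is at most $\kappa2^{nf(P)}/|\mathcal M|$.

Since $D_\infty\ge0$, we have

$$
J(P',K)\ge J(P,K)\min_{x:P(x)>0}\frac{P'(x)}{P(x)}.
$$

Thus $f$ is upper semicontinuous, and the maximum in (4) is attained. If $R$ exceeds it, compactness gives $\gamma>0$ such that $f\le R-\gamma$ within distance $\gamma$ of $\mathcal P$. Summing over types and using Lemma 1,

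$$
1-\epsilon_r\le|\mathfrak W|\epsilon_d+o(1)+(n+1)^{|\mathcal X|}\,2^{-n\gamma+o(n)}.
$$

This proves the converse.

### C. Achievability

The following lemma allows any $V$, since we need it again in Section V.

**Lemma 3.** *Let $(S,U,X)$ be random variables with $P_X\in\mathcal P$, and let $Y$ and $Z_{\mathcal W}$ be the outputs produced by $X$. For each $\mathcal W$ and $s$, let $\mu_{\mathcal W}(\cdot|s)$ be a distribution on $\mathcal X$. Put*

$$
c_{\mathcal W}(s,u)=D_\infty\big(P_{X|s,u}K_{\mathcal W}\,\big\|\,\mu_{\mathcal W}(\cdot|s)K_{\mathcal W}\big),\qquad J=\max_{\mathcal W}\mathbb E\,c_{\mathcal W}(S,U).
$$

*If $S$ is constant, or if $I(S;Y)>\max_{\mathcal W}I(S;Z_{\mathcal W})$, then $C_{h,d}\ge I(U;Y|S)-J$.*

Theorem 1 follows by taking $S$ constant, $U=X$, and each $\mu_{\mathcal W}$ optimal in (3). To prove the lemma, we may assume $I(U;Y|S)>J$. Fix a small $\gamma>0$ and let $R=I(U;Y|S)-J-4\gamma$.

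**Codebook:** Choose $R_0$ strictly between $\max_{\mathcal W}I(S;Z_{\mathcal W})$ and $I(S;Y)$, or $R_0=0$ if $S$ is constant. Draw words $\mathbf S_i$, $i\le2^{nR_0}$, independently from $P_S^n$. Given these, draw $\mathbf U_{imj}$ independently from $P^n_{U|S}(\cdot|\mathbf S_i)$, for $m\le2^{nR}$ and $j\le2^{n(J+2\gamma)}$. Round all index ranges up to powers of two.

Call $(\mathbf s,\mathbf u)$ *light* if $\sum_tc_{\mathcal W}(s_t,u_t)\le n(J+\gamma)$ for every $\mathcal W$. By the law of large numbers, a random pair is light with probability $1-o(1)$. A *decoy* for $\mathbf s$ is a word drawn from $|\mathfrak W|^{-1}\sum_{\mathcal W}\mu^n_{\mathcal W}(\cdot|\mathbf s)$.

**Encoding:** Given $m$, Alice picks $i$ and $j$ uniformly. With probability $1/n$ she sends a decoy for $\mathbf S_i$. Otherwise she samples from $P^n_{X|S,U}(\cdot|\mathbf S_i,\mathbf U_{imj})$ if this pair is light, and sends a decoy for $\mathbf S_i$ if it is not.

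Decoys need not look innocent. They give Willie's rare observations an explanation that does not involve the message.

**Decoding:** Bob looks for a unique $(i,m,j)$ such that $(\mathbf S_i,\mathbf U_{imj},\mathbf Y)$ is jointly strongly typical. If he finds none, or several, he declares Alice innocent.

**Hidability:** Condition on the words $\mathbf S_i$, and fix $\mathcal W,i,m,\mathbf z$. Let $b$ be the probability that a decoy for $\mathbf S_i$ produces $\mathbf z$. Let $a_j$ be the probability of $\mathbf z$ in the second branch of the encoder, given $(i,m,j)$. Whether or not the pair is light,

$$
0\le a_j\le\Gamma b,\qquad\Gamma=|\mathfrak W|\,2^{n(J+\gamma)}.
$$

The $a_j$ are i.i.d., their mean $\bar a$ does not depend on $m$, and their variance is at most $\Gamma b\bar a$. Bernstein's inequality gives

$$
\Pr\Big(\big|\operatorname{avg}_ja_j-\bar a\big|>\frac{\bar a+b}{n^2}\Big)\le2\exp\Big(-\frac{2^{n\gamma}}{3n^4|\mathfrak W|}\Big).
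$$

This is trivial when $b=0$. There are only exponentially many choices of $(\mathcal W,i,m,\mathbf z)$, so with probability $1-o(1)$ none of these deviations occurs.

Put $Q_i(\mathbf z)=(1-\frac1n)\bar a+\frac1nb$, which is at least $(\bar a+b)/n$ for $n\ge2$. Then $|\hat p_{\mathcal W}(\mathbf z|m,i)-Q_i(\mathbf z)|\le Q_i(\mathbf z)/n$. With $Q=\operatorname{avg}_iQ_i$, we obtain

$$
|\hat p_{\mathcal W}(\mathbf z|m)-Q(\mathbf z)|\le Q(\mathbf z)/n\quad\text{for all }m,\mathbf z. \tag{6}
$$

Averaging over $m$ gives the same bound for $\hat p_{\mathcal W}(\mathbf z)$. Hence $\epsilon_h\le2/(n-1)$.

**Deniability:** By (6), $\mathbb V(\hat p_{\mathcal W},Q)\le1/n$. Decoys are sent with probability $o(1)$, so $Q$ is within expected distance $o(1)$ of $\operatorname{avg}_iP^n_{Z_{\mathcal W}|S}(\cdot|\mathbf S_i)$. The soft-covering lemma [17] states that this mixture is within expected distance $o(1)$ of $P^n_{Z_{\mathcal W}}$ when $R_0>I(S;Z_{\mathcal W})$. For constant $S$ the two are equal. Finally, $P_{Z_{\mathcal W}}=p^iK_{\mathcal W}$ by admissibility.

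**Reliability:** The transmitted triple is typical with probability $1-o(1)$. Take the typicality parameter small enough. By the joint typicality lemma [18], a wrong triple with the correct $i$ is typical with probability at most $2^{-n(I(U;Y|S)-\gamma)}$. A codeword pair independent of $\mathbf Y$ is typical with it with probability at most $2^{-n(I(S,U;Y)-\gamma)}$, whatever the distribution of $\mathbf Y$. The second bound covers both a wrong $i$ and an innocent Alice. Since $R+J+2\gamma=I(U;Y|S)-2\gamma$ and $R_0\le I(S;Y)$, both union bounds vanish.

By Markov's inequality, some codebook meets all three requirements. Letting $\gamma\to0$ proves Lemma 3. ∎

## V. Encoders for Noisy Links

### A. Main Results for Noisy Links

Now Bob receives each link through an independent $\mathrm{BSC}(q)$. Willie taps any $w$ links, each through an independent $\mathrm{BSC}(p)$, where $0<q\le p<1/2$. The definitions involve only the marginal channels. Thus $p=q$ includes the case in which Willie sees exactly what Bob sees on the tapped links.

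We start with *repetition traffic*, where $p^i$ is uniform on $\{0^C,1^C\}$. The three-link case is an example in [1]. Let $V_0,V_1$ be Bob's output distributions for these two symbols. Let $I_V(\rho)$ be his mutual information when $1^C$ has probability $\rho$ and $0^C$ has probability $1-\rho$. Define

$$
\Lambda=\Big(\frac{1-p}p\Big)^w,\qquad\beta=\big(2\sqrt{q(1-q)}\big)^C,\qquad\Phi=\max_{0\le\rho\le1}\,[I_V(\rho)-\rho\log\Lambda].
$$

**Theorem 2.** *Consider repetition traffic, with $2\le w\le C$ or $w=C=1$. Assume that $w<C$ or $q<p$. Then $C_{s,d}>0$, and the following hold.*

*(a) $C_{h,d}\ge\Phi$, with equality if $\Lambda\beta\le1$.*

*(b) $C_{h,d}>0$ if and only if*

$$
\Big(\frac1{q(1-q)}-3\Big)^C>\Lambda+\Lambda^{-1}-1. \tag{7}
$$

Write $\Phi_1$ for the value of $\Phi$ when $C=w=1$.

**Theorem 3.** *Let the innocent traffic be uniform on $\{0,1\}^C$, let $1\le w\le C$, and assume $2\sqrt{q(1-q)}\le p/(1-p)$. Then*

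$$
C_{h,d}=(C-w)(1-h(q))+w\,\Phi_1 .
$$

*Remark 3.* If $\Lambda\beta\le1$, then $I_V'(0)=D(V_1\|V_0)\ge-2\log\beta>\log\Lambda$. So $\Phi>0$ and its maximizer is interior. For one link, $I_V(\rho)=h(q+\rho(1-2q))-h(q)$, and setting the derivative to zero shows that $\Phi_1$ equals (1). The choice $\rho=p$ shows that $\Phi_1>-\log(1-p)-h(q)$.

*Remark 4.* Equality in (a) needs some restriction on the noise. For one link, (7) holds for every $q<p$. But $\Phi_1=0$ when $(1-2q)\log\frac{1-q}q\le\log\frac{1-p}p$, which is the case for $q$ slightly below $p$.

*Remark 5.* Let $p=q$ and $2\le w<C$, and put $s=\ln\frac{1-q}q$. Condition (7) becomes

$$
(2\cosh s-1)^C>2\cosh(ws)-1 .
$$

The two sides are $1+Cs^2+O(s^4)$ and $1+w^2s^2+O(s^4)$. This gives the threshold $w=\sqrt C$ as $q\to1/2$. For $C=3$ and $w=2$, putting $u=2\cosh s-2$ reduces the condition to $u^2+2u>1$. So the capacity is zero exactly when $q(1-q)\ge1/(3+\sqrt2)$, that is, when $q\ge0.3468\ldots$

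### B. Converse

Let $\bar K$ be the binary symmetric channel with crossover probability $1/(1+\Lambda)$. It is Willie's channel for a repeated bit, conditioned on his $w$ received bits agreeing.

A *test input* of length $\ell$ consists of a pair $(U,\mathbf B)$, with $\mathbf B\in\{0,1\}^\ell$, and a distribution $\nu$ on $\{0,1\}^\ell$. Let $\mathbf Y$ be Bob's output when $\mathbf B$ is sent on every link. The *cost* and the *gain* of the test input are

$$
\Delta=\mathbb E\,D_\infty\big(P_{\mathbf B|U}\bar K^\ell\,\big\|\,\nu\bar K^\ell\big),\qquad G=I(U;\mathbf Y)-\Delta .
$$

We first turn a code into a test input, and then bound the gain of every test input.

**From a code to a test input:** Binary symmetric channels with $p<1/2$ are invertible as matrices. Hence admissible distributions have the innocent marginals on all tapped sets. Under the assumptions of Theorem 2, this forces $\mathcal P=\{p^i\}$.

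Take codes achieving $R>0$, and fix $\gamma\in(0,1/2)$ and $\mathcal W$. Let $\mathcal E$ be the event that at most $\gamma n$ symbols of $\mathbf X$ lie outside $\{0^C,1^C\}$. Lemma 1 gives $\Pr(\mathcal E)\to1$. Let $B_t$ be the bit of $X_t$ on a uniformly random link of $\mathcal W$, chosen independently for each $t$. Let $\nu$ be the unconditioned distribution of $\mathbf B$.

Put $\tau=(1-p)^w+p^w$, and write $z^w$ for the output whose $w$ bits all equal $z$. If $x$ differs from $z$ on $j$ tapped links, then

$$
K_{\mathcal W}(z^w|x)=(1-p)^w\Lambda^{-j/w},\qquad\tau\bar K(z|b)=(1-p)^w\Lambda^{-\mathbf 1\{b\ne z\}}.
$$

By convexity, $K_{\mathcal W}(z^w|x)\le\tau\,\mathbb E[\bar K(z|B_t)\mid X_t=x]$. In the other direction, $K_{\mathcal W}(z^w|X_t)$ equals $\tau\bar K(z|B_t)$ when $X_t\in\{0^C,1^C\}$, and is always at least $\Lambda^{-1}\tau\bar K(z|B_t)$. Once $\epsilon_h\le1$, hidability therefore gives, for all $\mathbf z\in\{0,1\}^n$,

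$$
\Pr(\mathcal E|m)\,\Lambda^{-\gamma n}\tau^n\,(P_{\mathbf B|m,\mathcal E}\bar K^n)(\mathbf z)\le\hat p_{\mathcal W}(\mathbf z^w|m)\le2\hat p_{\mathcal W}(\mathbf z^w)\le2\tau^n(\nu\bar K^n)(\mathbf z).
$$

Our test input is $(M,\mathbf B)$ conditioned on $\mathcal E$, together with $\nu$. By Jensen's inequality, $\mathbb E[-\log\Pr(\mathcal E|M)\mid\mathcal E]\le-\log\Pr(\mathcal E)$. So its cost is at most $\gamma n\log\Lambda+O(1)$.

Given $\mathcal E$, the message has entropy at least $\log|\mathcal M|+\log\Pr(\mathcal E)$, and Bob's error probability still vanishes. By Fano's inequality, his actual output carries $nR-o(n)$ bits about $M$. Now send $\mathbf B$ on every link with the same noise. This changes at most $\gamma n$ output symbols, and the changes can be described by $n(h(\gamma)+\gamma C)$ bits. Hence

$$
G\ge n\big(R-h(\gamma)-\gamma C-\gamma\log\Lambda-o(1)\big). \tag{8}
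$$

**The gain when $\Lambda\beta\le1$:** The following inequality relates Bob's information to one particular observation of Willie's, the one that agrees with the transmitted word everywhere.

**Lemma 4 ([13]).** *If $\mathbf B$ has distribution $P$ and is sent on every link, then*

$$
I(\mathbf B;\mathbf Y)\ge-\mathbb E\log\sum_{\mathbf b}P(\mathbf b)\,\beta^{d(\mathbf B,\mathbf b)}.
$$

Given a test input, draw $\mathbf S$ from $\mathbf B$ alone, with $\Pr(\mathbf S=\mathbf s|\mathbf B)$ proportional to $\nu(\mathbf s)\Lambda^{-d(\mathbf B,\mathbf s)}$. Put $\rho_t=\Pr(B_t\ne S_t)$. Then

$$
\begin{aligned}
I(\mathbf B;\mathbf Y|U)
&\overset{(a)}\ge-\mathbb E\log\sum_{\mathbf b}P_{\mathbf B|U}(\mathbf b|U)\,\Lambda^{-d(\mathbf B,\mathbf b)}\\
&\overset{(b)}\ge-\mathbb E\log\sum_{\mathbf s}\nu(\mathbf s)\,\Lambda^{-d(\mathbf B,\mathbf s)}-\Delta\\
&\overset{(c)}=\mathbb E\,D(P_{\mathbf S|\mathbf B}\|\nu)+\sum_t\rho_t\log\Lambda-\Delta\\
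&\ge I(\mathbf S;\mathbf B)+\sum_t\rho_t\log\Lambda-\Delta .
\end{aligned}
$$

Here (a) is Lemma 4 given $U$, with $\beta\le\Lambda^{-1}$. For (b), note that $\bar K^\ell(\mathbf z|\mathbf b)$ is a constant times $\Lambda^{-d(\mathbf z,\mathbf b)}$, and evaluate the ratio defining $D_\infty$ at $\mathbf z=\mathbf B$. Step (c) is the definition of $\mathbf S$.

On the other hand,

$$
I(\mathbf B;\mathbf Y)=I(\mathbf S;\mathbf Y)+I(\mathbf B;\mathbf Y|\mathbf S)\le I(\mathbf S;\mathbf B)+\sum_tI(B_t;Y_t|S_t).
$$

Since $I_V$ is concave and symmetric about $1/2$, we have $I(B_t;Y_t|S_t)\le I_V(\rho_t)$. Subtracting the two bounds, and using $I(U;\mathbf Y)=I(\mathbf B;\mathbf Y)-I(\mathbf B;\mathbf Y|U)$, gives

$$
G\le\sum_t[I_V(\rho_t)-\rho_t\log\Lambda]\le\ell\,\Phi. \tag{9}
$$

Combining (8) and (9) and letting $\gamma\to0$ proves the converse in Theorem 2(a).

**The gain when (7) fails:** For $L\in\{V,\bar K\}$, viewed as a binary-input channel, put

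$$
L_\rho=(1-\rho)L_0+\rho L_1,\qquad F_L(\rho)=\sum_y\frac{(L_1(y)-L_0(y))^2}{L_\rho(y)}.
$$

The mutual information $I_L(\rho)$ satisfies $I_L''=-F_L/\ln2$. Direct calculation shows that the two sides of (7) are $1+F_V(0)$ and $1+F_{\bar K}(0)$.

**Lemma 5.** *If $F_V(0)\le F_{\bar K}(0)$, then $F_V\le F_{\bar K}$ on $[0,1]$.*

Thus $I_{\bar K}-I_V$ is concave when (7) fails. Let $\bar Z$ denote the output of $\bar K$. For a single bit, Jensen's inequality gives $I(U;Y)\le I(U;\bar Z)$ for every joint distribution of $(U,B)$. Apply this one coordinate at a time, conditioning on the outputs in all other coordinates. We obtain

$$
I(U;\mathbf Y)\le I(U;\bar{\mathbf Z})\le\mathbb E\,D\big(P_{\mathbf B|U}\bar K^\ell\,\big\|\,\nu\bar K^\ell\big)\le\Delta .
$$

So $G\le0$, and (8) proves the converse in Theorem 2(b).

**Uniform traffic:** In Theorem 3, regard $M$ and the $nw$ tapped input bits as a test input for a single link. Take $\nu$ to be the distribution of these bits. Hidability gives $\Delta\le1$, so (9) gives $I(M;\mathbf Y_{\mathcal W})\le nw\Phi_1+1$. The other links add at most $n(C-w)(1-h(q))$ bits. Fano's inequality completes the converse.

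### C. Achievability

Lemma 3 turns test inputs back into codes.

**Lemma 6.** *Under the assumptions of Theorem 2, $C_{s,d}>0$, and every test input of length $\ell$ with nonuniform $\mathbf B$ satisfies $C_{h,d}\ge G/\ell$.*

**The rate $\Phi$:** The maximizer $\rho$ in the definition of $\Phi$ is below $1/2$, because $I_V$ is concave and $I_V'(1/2)=0$. Take $\ell=1$, $U=B\sim\mathrm{Ber}(\rho)$, and $\nu$ concentrated at $0$. Then $\Delta=\rho\log\Lambda$ and $G=\Phi$. This completes Theorem 2(a).

**A positive rate under (7):** By Remark 4, the preceding choice does not always suffice. We use a long block and a mixture for $\nu$.

By continuity, $F_V(\rho)>F_{\bar K}(\rho)$ for some $\rho\in(0,1/2)$. For small $\delta>0$, choose $\rho_\pm\in(0,1/2)$ so that the log-odds of $\bar K_{\rho_\pm}$ equal those of $\bar K_\rho$ plus or minus $\delta$. Then $\rho_\pm=\rho\pm c\delta+O(\delta^2)$ for some $c>0$. Moreover, for both values of $z$,

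$$
\sqrt{\bar K_{\rho_+}(z)\bar K_{\rho_-}(z)}=2^{-\eta}\bar K_\rho(z),\qquad\eta=\tfrac12\sum_\pm D(\bar K_\rho\|\bar K_{\rho_\pm}). \tag{10}
$$

Proportionality follows from the choice of log-odds. The value of $\eta$ follows by taking logarithms and averaging under $\bar K_\rho$.

For either channel,

$$
D(L_\rho\|L_{\rho_\pm})=\frac{F_L(\rho)\,c^2\delta^2}{2\ln2}+O(\delta^3).
$$

So we can fix $\delta$ such that $\eta':=\min_\pm D(V_\rho\|V_{\rho_\pm})>\eta$. Let

$$
\nu=\tfrac12\mathrm{Ber}(\rho_+)^\ell+\tfrac12\mathrm{Ber}(\rho_-)^\ell,\qquad\nu'=\mathrm{Ber}(\rho)^\ell .
$$

By (10) and the arithmetic–geometric mean inequality, $D_\infty(\nu'\bar K^\ell\|\nu\bar K^\ell)\le\ell\eta$.

For Bob, let $\mathbf Y\sim V_\rho^\ell$ and $\xi_\pm=\log\big(V_\rho^\ell(\mathbf Y)/V_{\rho_\pm}^\ell(\mathbf Y)\big)$. Each $\xi_\pm$ has mean at least $\ell\eta'$ and variance $O(\ell)$. Therefore

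$$
D(\nu'V^\ell\|\nu V^\ell)\ge\mathbb E\min(\xi_+,\xi_-)\ge\ell\eta'-O(\sqrt\ell).
$$

Fix $\ell$ for which this exceeds $\ell\eta$. Let $U\sim\mathrm{Ber}(\alpha)$, and draw $\mathbf B$ from $\nu'$ if $U=1$ and from $\nu$ otherwise. Each bit has mean below $1/2$, so $\mathbf B$ is nonuniform. We have $\Delta\le\alpha\ell\eta$ and

$$
I(U;\mathbf Y)=\alpha D(\nu'V^\ell\|\nu V^\ell)-D(P_{\mathbf Y}\|\nu V^\ell),
$$

where the last term is $O(\alpha^2)$. Hence $G>0$ for small $\alpha$. Lemma 6 completes Theorem 2(b). ∎

**Uniform traffic:** The hypothesis of Theorem 3 implies $q<p$. On each link $k$, use the single-link code that Lemmas 3 and 6 build for the rate $\Phi_1$, with $R_0$ close to $I(S;Y)$. Bob recovers both its message $m_k$ and its index pair $t_k=(i,j)$. Since $I(S,U;Y)=1-h(q)$, their rates can be made arbitrarily close to $\Phi_1$ and $1-h(q)-\Phi_1$.

Identify the index pairs with a finite field. Let Alice's message consist of $(m_1,\ldots,m_C)$ and a coset of a $[C,w]$ Reed–Solomon code. She picks $(t_1,\ldots,t_C)$ uniformly from this coset, and runs the link encoders with otherwise independent randomness.

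All the $m_k$ and $t_k$ are independent and uniform, so reliability and deniability follow link by link. Given Alice's message, any $w$ of the $t_k$ remain independent and uniform. The ratio in Definition 3 is thus a product of $w$ single-link ratios, and it tends to one uniformly. The rate approaches

$$
C\Phi_1+(C-w)(1-h(q)-\Phi_1)=(C-w)(1-h(q))+w\Phi_1 .
$$

This proves Theorem 3. ∎

## VI. Conclusion

Hidability and strong secrecy have the same capacity in the noiseless model of [1], but noise separates them. Theorem 1 determines the hidable capacity whenever Bob's links are noiseless. Theorems 2 and 3 determine it for two kinds of traffic on binary symmetric links with small enough noise. We have not determined its value when $\Lambda\beta>1$ and (7) holds, or for general traffic on noisy links.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

By compactness, there is $\gamma'>0$ such that every $P$ at distance at least $\gamma$ from $\mathcal P$ has $\mathbb V(PK_{\mathcal W},p^iK_{\mathcal W})>2\gamma'$ for some $\mathcal W$. Let $\mathcal F_{\mathcal W}$ be the event that the type of $\mathbf Z_{\mathcal W}$ is farther than $\gamma'$ from $p^iK_{\mathcal W}$. It has probability $o(1)$ when Alice is innocent, and hence at most $\epsilon_d+o(1)$ when she is active.

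By Chebyshev's inequality, an input of type $P$ produces an output type within $\gamma'$ of $PK_{\mathcal W}$ with probability $1-o(1)$, uniformly over inputs. So $\sum_{\mathcal W}\Pr(\mathcal F_{\mathcal W}|\mathbf X=\mathbf x)\ge1-o(1)$ whenever the type of $\mathbf x$ is at distance at least $\gamma$ from $\mathcal P$. Averaging over $\mathbf X$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $\mathcal A$ be the set of vectors $c\ge0$ for which some distribution $\mu$ satisfies

$$
c_xK(z|x)\le(\mu K)(z)\quad\text{for all }x,z.
$$

This is a polytope containing $P$. For fixed $\mu$, the largest allowed $c_x$ is $2^{-D_\infty(K_x\|\mu K)}$. Hence

$$
-J(P,K)=\max_{c\in\mathcal A}\sum_xP(x)\log c_x .
$$

A maximizer $c^*$ is positive on the support of $P$. Put $a_x=P(x)/c_x^*$ there, and $a_x=0$ elsewhere. First-order optimality gives $\max_{c\in\mathcal A}\sum_xa_xc_x=1$.

The last maximum is a linear program in $(c,\mu)$. Its dual minimizes $t$ over $g\ge0$, subject to

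$$
\sum_zg(x,z)K(z|x)\ge a_x\ \text{ for all }x,\qquad\sum_{x,z}g(x,z)K(z|x')\le t\ \text{ for all }x'.
$$

By strong duality there is a solution with $t=1$. It has both required properties, because $\sum_xP(x)\log a_x=J(P,K)-H(P)$. ∎

### C. Proof of Lemma 4

We include the proof for completeness. Write $v(\mathbf y|\mathbf b)$ for Bob's transition probabilities, which are positive. Put $r(\mathbf y)=\sum_{\mathbf b}P(\mathbf b)\sqrt{v(\mathbf y|\mathbf b)}$. Then

$$
-I(\mathbf B;\mathbf Y)=\mathbb E\log\frac{P_{\mathbf Y}(\mathbf Y)}{r(\mathbf Y)\sqrt{v(\mathbf Y|\mathbf B)}}+\mathbb E\log\frac{r(\mathbf Y)}{\sqrt{v(\mathbf Y|\mathbf B)}}.
$$

The first fraction has mean one. Given $\mathbf B$, the second has mean

$$
\sum_{\mathbf b}P(\mathbf b)\sum_{\mathbf y}\sqrt{v(\mathbf y|\mathbf b)\,v(\mathbf y|\mathbf B)}=\sum_{\mathbf b}P(\mathbf b)\,\beta^{d(\mathbf B,\mathbf b)}.
$$

Apply Jensen's inequality to the first term, and to the second term given $\mathbf B$. ∎

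### D. Proof of Lemma 5

Put $\theta(y)=(L_1(y)-L_0(y))/(L_1(y)+L_0(y))$. Under $L_{1/2}$, this variable is symmetric about zero and satisfies $|\theta|<1$. Since $L_\rho=L_{1/2}\cdot(1+(2\rho-1)\theta)$,

$$
F_L(\rho)=4\psi_L\big((2\rho-1)^2\big),\qquad\psi_L(t)=\mathbb E\,\frac{\theta^2}{1-t\theta^2}.
$$

Now $\psi_L'(t)=\mathbb E\big[(\theta^2/(1-t\theta^2))^2\big]\ge\psi_L(t)^2$. Equality holds for $\bar K$, whose $\theta^2$ is constant. So $1/\psi_V-1/\psi_{\bar K}$ is nonincreasing on $[0,1]$. By hypothesis it is nonnegative at $t=1$, and hence on the whole interval. ∎

### E. Proof of Lemma 6

Apply Lemma 3 to blocks of $\ell$ network uses, filling any leftover uses with innocent symbols. Let $S$ be uniform on $\{0,1\}^\ell$ and independent of $(U,\mathbf B)$. Let $X$ carry $S\oplus\mathbf B$ on every link, so that $X$ has the innocent distribution. Let $\mu_{\mathcal W}(\cdot|s)$ send $s\oplus\mathbf B'$ on every link, with $\mathbf B'\sim\nu$. By symmetry, $I(U;Y|S)$ equals the mutual information of the test input.

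On a repeated bit, Willie's likelihood ratios lie in $[\Lambda^{-1},\Lambda]$. Each column of his channel matrix is therefore a nonnegative combination of the two columns of $\bar K$. The coefficients form a stochastic matrix, because both channels are stochastic and $\bar K$ is invertible. His channel is thus $\bar K$ followed by another channel, and data processing gives $J\le\Delta$.

It remains to show that $I(S;Y)>I(S;Z_{\mathcal W})$. Since $p\ge q$, we can obtain $Z_{\mathcal W}$ from $Y$ by discarding links and adding noise. If the two informations were equal, we would have $P_{S|Y=y}=P_{S|Z_{\mathcal W}=z}$ whenever $y$ can produce $z$. Every $y$ has positive probability, and there are two cases.

- If $p>q$, every $y$ can produce every $z$.
- If $w<C$, the posterior $P_{S|Y=y}$ does not depend on the output of an untapped link. It is invariant under permutations of the links, so it depends on none of them.

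In either case $S$ is independent of $Y$. Bob's channel is injective on input distributions, so $S$ is independent of $S\oplus\mathbf B$. This makes $\mathbf B$ uniform, a contradiction. Lemma 3 now gives $C_{h,d}\ge G/\ell$.

The same strict inequality with $\ell=1$ and $B=0$, together with (2), gives $C_{s,d}>0$. ∎
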